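# On the stability of semistrict G-preinvexity when nearby values are treated as equal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semistrict G-preinvexity constrains a function $f$ only at pairs of points with different values. We ask what remains if the constraint is imposed only when the values of $G\circ f$ differ by more than $\delta>0$, and only for weights in a set $A\subseteq(0,1)$. We assume continuity, Condition C and the inequality $f(y+\eta(x,y))\le f(x)$. If $A$ accumulates at $0$ or $1$, the preinvexity inequality for $G\circ f$ holds with error at most $\delta$; otherwise there is no uniform bound. In the latter case we find the largest error along a segment on which $G\circ f$ has a given Lipschitz constant, up to $4\delta$. We also show, without a Lipschitz assumption, that large errors occupy an exponentially small part of each segment. For convex domains with $\eta(x,y)=x-y$, the bound in the first case holds for Jensen's inequality in every dimension, and in the second case we find the sharp logarithmic cost of the dimension.

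*MSC:* 90C26; 26B25; 39B82

*Keywords:* G-preinvex functions; Semistrictly G-preinvex functions; Approximate convexity; Hyers–Ulam stability

## 1. Introduction

Criteria for convexity and generalized convexity are most useful in optimization when they require few inequalities to be checked. For the preinvex functions of Weir and Mond [14], Yang and Li [15] gave criteria involving only pairs with $f(x)\ne f(y)$. Luo and Wu [9] extended them to the G-preinvex functions of Antczak [1]. In particular, under the assumptions recalled in Section 3, they proved that a continuous function is G-preinvex if the strict G-preinvexity inequality holds for one fixed weight whenever $f(x)\neq f(y)$. Further properties of these classes appear in [8,12].

The condition $f(x)\ne f(y)$ cannot be decided from values known to finite precision. It is therefore natural to ask whether the criterion is stable: if pairs with nearly equal values are also left unchecked, must the function be nearly G-preinvex?

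The classical stability theory treats a different perturbation, an additive error in the inequality. Hyers and Ulam [6] proved stability on convex subsets of $\mathbb R^n$. Dilworth, Howard and Roberts [3] found the best constant, which grows like $\log_2 n$. Ng and Nikodem [11] showed that, under a local boundedness assumption, the weight $1/2$ already suffices. Restrictions on the pairs have also been studied. Hu, Klee and Larman [5] omit pairs that are close in the domain, and Ger [4] omits a negligible set of pairs. We know of no earlier work that omits the pairs whose values are close.

In this paper we answer the question, and the answer differs from the classical one in both directions. With all weights, stability holds with a constant independent of the dimension. With one weight, uniform stability fails already on an interval. We then measure this failure in terms of the Lipschitz constant, the size of the exceptional set, and the dimension.

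Section 2 contains the definitions and two extremal examples. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Preliminaries

**Definition 1** ([14]). A set $K\subseteq\mathbb R^n$ is *invex* with respect to $\eta:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ if $y+\lambda\eta(x,y)\in K$ for all $x,y\in K$ and $\lambda\in[0,1]$.

**Condition C** ([10]). For all $x,y\in K$ and $\lambda\in[0,1]$,
$$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y),\qquad \eta(x,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y).$$

By the *convex case* we mean that $K$ is convex and $\eta(x,y)=x-y$.

Let $f:K\to\mathbb R$, and let $G$ be continuous and strictly increasing on an interval containing $f(K)$. We write $F=G\circ f$ and define the *defect*
$$d_{x,y}(\lambda)=F(y+\lambda\eta(x,y))-\lambda F(x)-(1-\lambda)F(y).$$

**Definition 2** ([1,9]). The function $f$ is *G-preinvex* if $d_{x,y}(\lambda)\le0$ for all $x,y\in K$ and $\lambda\in[0,1]$. It is *semistrictly G-preinvex* if $d_{x,y}(\lambda)<0$ whenever $f(x)\ne f(y)$ and $0<\lambda<1$.

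We study the following relaxation.

**Definition 3.** Let $\emptyset\ne A\subseteq(0,1)$ and $\delta>0$. We say that $F$ satisfies $S(A,\delta)$ if, for all $x,y\in K$ and $\lambda\in A$,
$$|F(x)-F(y)|>\delta\quad\Longrightarrow\quad d_{x,y}(\lambda)\le0. \tag{1}$$

In the convex case we also use the *Jensen defect*
$$E(F)=\sup\Big\{F\Big(\sum_i\lambda_ix_i\Big)-\sum_i\lambda_iF(x_i)\Big\},$$
the supremum being over all finite convex combinations of points of $K$. We write $E_2(F)$ for the supremum over combinations of two points. The number $E(F)$ is the uniform distance from $F$ to its convex envelope. Hence the uniform distance from $F$ to the set of convex functions is $E(F)/2$. By Carathéodory's theorem, combinations of at most $n+1$ points suffice in the definition of $E(F)$; see [13, Corollary 17.1.5].

Our bounds depend on $A$ only through
$$\alpha=\inf_{\lambda\in A}\min\{\lambda,1-\lambda\}\in[0,\tfrac12],\qquad \beta=1-\alpha .$$
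When $\alpha>0$, let $q$ be the unique root in $(0,1)$ of
$$q^{\beta}+\beta q=\alpha, \tag{2}$$
and put
$$b=\frac1{\ln(1/q)},\qquad c=\frac{\beta}{\ln(1/\alpha)}.$$
Since $q\le\alpha/(1+\beta)\le1/3$, we have $b<1$. For $A=\{1/2\}$ these constants are $b=1/\ln(3+2\sqrt2)$ and $c=1/\ln4$. We shall use the inequalities
$$q^{1-\lambda}+(1-\lambda)q\le\lambda,\qquad c\ln(1/\lambda)\le1-\lambda\qquad(\alpha\le\lambda\le1). \tag{3}$$
In each of them the left side is convex in $\lambda$, the right side is affine, and equality holds at $\lambda=\alpha$ and $\lambda=1$.

In the next two examples we are in the convex case, $G(t)=t$ and $\alpha>0$. Both satisfy (1) with strict inequality, so requiring strictness would not improve our bounds.

**Example 1.** This example shows that $S(A,\delta)$ allows arbitrarily high peaks. Fix a norm on $\mathbb R^n$ and $\rho>0$, and let
$$R(x)=\max\{\|x\|,\rho\},\qquad F(x)=-\delta b\ln R(x).$$
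Then $F$ is Lipschitz with constant $\delta b/\rho$. Suppose $F(y)-F(x)>\delta$, that is, $R(y)<qR(x)$. Then $R(x)=\|x\|$, and for $\lambda\in[\alpha,\beta]$, (3) gives
$$R(\lambda x+(1-\lambda)y)\ge\big(\lambda-(1-\lambda)q\big)R(x)\ge q^{1-\lambda}R(x).$$
Consequently
$$F(\lambda x+(1-\lambda)y)\le F(x)+(1-\lambda)\delta<\lambda F(x)+(1-\lambda)F(y). \tag{4}$$
The interval $[\alpha,\beta]$ contains both $A$ and $1-A$, so $F$ satisfies $S(A,\delta)$. However,
$$d_{x,-x}(1/2)=\delta b\ln(\|x\|/\rho)\qquad\text{for }\|x\|\ge\rho .$$

**Example 2.** This example shows the effect of the dimension. On the $n$-dimensional simplex $\{x\in\mathbb R^{n+1}:x_i\ge0,\ \sum x_i=1\}$, let
$$F(x)=-\delta c\ln\max_i x_i .$$
This is a variant of a function of Cholewa and Kominek from the theory of approximate convexity; see [2]. The largest coordinate of $\lambda x+(1-\lambda)y$ is at least $\lambda\max_i x_i$. So (3) gives (4) whenever $F(y)-F(x)>\delta$ and $\lambda\in[\alpha,\beta]$, and $F$ satisfies $S(A,\delta)$. Comparing the barycenter with the vertices gives $E(F)\ge\delta c\ln(n+1)$.

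## 3. Main results

Throughout this section we assume that:

(i) $K\subseteq\mathbb R^n$ is invex with respect to $\eta$, and $\eta$ satisfies Condition C;

(ii) $f$ is continuous, and $f(y+\eta(x,y))\le f(x)$ for all $x,y\in K$;

(iii) $F=G\circ f$ satisfies $S(A,\delta)$.

Assumptions (i) and (ii) are those of [9, Theorem 3]. In the convex case they reduce to the continuity of $f$. All the sharpness statements below are realized in the convex case with $G(t)=t$.

**Theorem 1.** *If $\alpha=0$, then $d_{x,y}(\lambda)\le\delta$ for all $x,y\in K$ and $\lambda\in[0,1]$. In the convex case, moreover, $E(F)\le\delta$. The bound $\delta$ is best possible.*

*If $\alpha>0$, there are continuous functions on $[0,1]$ satisfying $S(A,\delta)$ whose defect is arbitrarily large.*

Thus uniform stability holds exactly when $A$ accumulates at $0$ or $1$. The remaining theorems describe the other case, which includes every finite set of weights.

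**Theorem 2.** *Let $\alpha>0$, let $x,y\in K$, and put $\varphi(t)=F(y+t\eta(x,y))$ for $t\in[0,1]$. Let $\rho\in(0,1]$ be such that $|\varphi(s)-\varphi(t)|\le\delta$ whenever $|s-t|\le\rho$. Then*
$$\max_{\lambda} d_{x,y}(\lambda)\le\delta\big(b\ln(1/\rho)+3\big).$$
*In particular, if $\varphi$ is $L$-Lipschitz and $L\ge\delta$, then*
$$\max_{\lambda} d_{x,y}(\lambda)\le\delta\big(b\ln(L/\delta)+3\big).$$
*For every $L\ge\delta$ there is an $L$-Lipschitz function on $[0,1]$ that satisfies $S(A,\delta)$ and has a defect of at least $\delta\big(b\ln(L/\delta)-1\big)$.*

The next estimate does not involve the modulus of continuity. We write $\operatorname{mes}$ for Lebesgue measure.

**Theorem 3.** *Let $\alpha>0$. For all $x,y\in K$ and $t\ge0$,*
$$\operatorname{mes}\{\lambda\in[0,1]:d_{x,y}(\lambda)>t\delta\}\le2\exp(-\alpha^5t/50). \tag{5}$$
*Consequently,*
$$\int_0^1\max\{d_{x,y}(\lambda),0\}\,d\lambda\le100\,\alpha^{-5}\delta. \tag{6}$$
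*For no $t\ge 0$ can the right side of (5) be replaced by a number smaller than $q^t$.*

**Theorem 4.** *Let $\alpha>0$. In the convex case,*
$$E(F)\le E_2(F)+\delta\,(c\ln n+4). \tag{7}$$
*For every $n$ there is a continuous function on an $n$-dimensional simplex that satisfies $S(A,\delta)$ and*
$$E(F)\ge E_2(F)+\delta\big(c\ln(n+1)-\tfrac32\big).$$

Theorems 2 and 4 give the following at once.

**Corollary 1.** *In the convex case, let $\alpha>0$, let $K$ have diameter $D<\infty$ in some norm, and let $F$ be $L$-Lipschitz in that norm, with $LD\ge\delta$. Then there is a convex function $g$ on $K$ with*
$$\sup_K|F-g|\le\frac\delta2\Big(b\ln\frac{LD}{\delta}+c\ln n+7\Big).$$

Example 1 on a ball of diameter $D$, with $\rho=\delta/L$, shows that the coefficient $b$ in the corollary is best possible in every dimension.

We now compare these results with earlier ones. The hypothesis of [9, Theorem 3] implies $S(A,\delta)$ for a one-point set $A$ and every $\delta>0$. Letting $\delta\to0$ in (6) recovers the G-preinvexity asserted there. Theorems 2 and 3 are therefore quantitative forms of that criterion.

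For arbitrary functions on convex subsets of $\mathbb R^n$, the best possible estimate is [3]
$$E(F)\le\kappa(n)E_2(F),\qquad \kappa(n)=\lfloor\log_2n\rfloor+\frac{2\big(n+1-2^{\lfloor\log_2n\rfloor}\big)}{n+1}.$$
Applied to our bounds on segments, it would give $\kappa(n)\delta$ in Theorem 1 and a product of two logarithms in Corollary 1. Theorem 1 removes the dimensional factor, and Theorem 4 replaces it by an additive term with the optimal coefficient.

## 4. Conclusions

Under assumptions (i) and (ii), the effect of treating nearby values as equal is governed by how close the tested weights come to $0$ or $1$. If they come arbitrarily close, the defect is at most the resolution $\delta$. Otherwise logarithmic peaks occur, and for a fixed Lipschitz constant the largest defect on a segment is $b\,\delta\ln(1/\delta)+O(\delta)$. The mean positive defect on a segment remains $O(\delta)$ for fixed $\alpha$.

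Two questions are left open. We have not determined the best exponent in (5). Also, although $b$ is sharp in Theorem 2 and $c$ is sharp in Theorem 4, we have not determined the best joint dependence on $n$ and $LD/\delta$ in Corollary 1.

## Appendix. Proofs of theorems

Replacing $F$ by $F/\delta$, we assume $\delta=1$ throughout. For a function on an interval, $S(A,1)$ refers to $\eta(s,t)=s-t$.

In the convex case, interchanging $x$ and $y$ shows that (1) also holds for the weights in $1-A$. If $\alpha>0$, continuity then gives
$$|F(x)-F(y)|>1\quad\Longrightarrow\quad F(\alpha x+\beta y)\le\alpha F(x)+\beta F(y). \tag{8}$$
This property is preserved by affine changes of variable and by adding constants.

We need four lemmas. The first rests on a known consequence of Condition C, discussed in [16], whose proof we include.

**Lemma 1.** *Let $x,y\in K$, $\varphi(t)=F(y+t\eta(x,y))$ and $\ell(t)=(1-t)\varphi(0)+t\varphi(1)$. Then $\varphi$ is continuous and satisfies $S(A,1)$ on $[0,1]$, and $d_{x,y}\le\varphi-\ell$.*

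*Proof.* Put $v=\eta(x,y)$ and $p(t)=y+tv$, and let $0\le s<t\le1$. The second identity of Condition C gives $\eta(x,p(s))=(1-s)v$, so
$$p(t)=p(s)+\frac{t-s}{1-s}\,\eta(x,p(s)).$$
The first identity now gives $\eta(p(s),p(t))=(s-t)v$. Hence $p(s)=p(t)+\eta(p(s),p(t))$, and the first identity with $\lambda=1$ gives $\eta(p(t),p(s))=(t-s)v$. Thus
$$p(t)+\lambda\eta(p(s),p(t))=p(\lambda s+(1-\lambda)t)$$
for all distinct $s,t\in[0,1]$, and $\varphi$ inherits $S(A,1)$. The last assertion follows from $\varphi(0)=F(y)$ and $\varphi(1)\le F(x)$. □

In Lemmas 2–4 we assume $\alpha>0$.

**Lemma 2.** *Let $\varphi$ be continuous and satisfy (8) on $[0,1]$, and let $\ell(t)=(1-t)\varphi(0)+t\varphi(1)$. Then $[0,1]$ can be divided into finitely many intervals $[u,v]$, on each of which*
$$\varphi-\ell\le\varphi-\max\{\varphi(u),\varphi(v)\}+1 .$$

*Proof.* Starting from $[0,1]$, split any interval $[u,v]$ with $|\varphi(u)-\varphi(v)|>1$ at the point $\alpha u+\beta v$. By (8) and induction, $\varphi\le\ell$ at all division points. Each new interval is at most $\beta$ times as long as its parent, so the process stops by uniform continuity. On a final interval,
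$$\ell\ge\min\{\varphi(u),\varphi(v)\}\ge\max\{\varphi(u),\varphi(v)\}-1.\qquad\square$$

**Lemma 3.** *Let $\varphi$ be continuous and satisfy (8) on $[0,1]$, with $\varphi(0)=\varphi(1)=0$. Then*
$$\operatorname{mes}\{\varphi\le2/\alpha\}\ge\alpha^4/25 .$$

*Proof.* Put $\varepsilon=\operatorname{mes}\{\varphi\le2/\alpha\}$ and $N=\{\varphi\le1\}$, so that $\operatorname{mes}N\le\varepsilon$. We estimate from both sides the area of the set of unchecked pairs,
$$\Omega=\{(x,y)\in[0,1]^2:|\varphi(x)-\varphi(y)|\le1\}.$$

Define $Tz=z/\alpha$ on $[0,\alpha)$ and $Tz=(z-\alpha)/\beta$ on $[\alpha,1]$. The map $T$ preserves Lebesgue measure. We have $z=\alpha Tz+\beta\cdot0$ on the first interval and $z=\alpha\cdot1+\beta Tz$ on the second. Since $\alpha\le\beta$, (8) gives
$$Tz\notin N\quad\Longrightarrow\quad\varphi(z)\le\beta\varphi(Tz)\le\varphi(Tz). \tag{9}$$

*Upper bound.* For $t\ge0$, (9) gives $\{\varphi>\beta t\}\subseteq T^{-1}(\{\varphi>t\}\cup N)$. Hence $\operatorname{mes}\{\beta t<\varphi\le t\}\le\varepsilon$. It follows that
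$$\operatorname{mes}\{t-2\le\varphi\le t\}\le\varepsilon\qquad\text{for every real }t. \tag{10}$$
Indeed, for $t>2/\alpha$ we have $t-2>\beta t$, and for $t\le2/\alpha$ the definition of $\varepsilon$ applies. By Fubini's theorem, $\Omega$ has area at most $\varepsilon$.

*Lower bound.* Let $\tau$ be the smallest number with $\operatorname{mes}\{\varphi>\tau\}\le\alpha^2/4$. Put $V=\{\varphi>\tau\}$ and $\sigma=\operatorname{mes}V$. Since $\operatorname{mes}\{\varphi\ge\tau\}\ge\alpha^2/4$, (10) gives
$$\alpha^2/4-\varepsilon\le\sigma\le\alpha^2/4. \tag{11}$$
By (9), $V\subseteq T^{-1}(V\cup N)$. Applying this twice gives $\operatorname{mes}(V\setminus T^{-2}V)\le2\varepsilon$. The sets $V$ and $T^{-2}V$ have equal measure, so also $\operatorname{mes}(T^{-2}V\setminus V)\le2\varepsilon$. The map $T^2$ takes $I=[\alpha,\alpha+\alpha\beta)$ affinely onto $[0,1)$. Therefore
$$\operatorname{mes}(V\cap I)\ge\alpha\beta\sigma-2\varepsilon\ge\alpha\sigma/2-2\varepsilon .$$

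The distances from $I$ to $0$ and to $1$ are $\alpha$ and $\beta^2$, both at least $\alpha/2$. So for $z\in V\cap I$ and $|h|\le\alpha/2$, the points
$$x=z+\beta h,\qquad y=z-\alpha h$$
lie in $[0,1]$, and $z=\alpha x+\beta y$. For fixed $z$, the set of $h$ for which $x\in V$ or $y\in V$ has measure at most $\sigma/\beta+\sigma/\alpha\le\alpha/2$. The remaining $h$ form a set of measure at least $\alpha/2$. For each of them $\varphi(x),\varphi(y)\le\tau<\varphi(z)$, so $(x,y)\in\Omega$ by (8).

The linear map $(z,h)\mapsto(x,y)$ has determinant $-1$. Comparing the two bounds gives
$$\varepsilon\ge\frac\alpha2\Big(\frac{\alpha\sigma}2-2\varepsilon\Big).$$
With (11), this yields $(1+\alpha/2)^2\varepsilon\ge\alpha^4/16$. Since $\alpha\le1/2$, we get $\varepsilon\ge\alpha^4/25$. □

**Lemma 4.** *Let $F$ be continuous and satisfy (8) on a convex set $K$, and let $z=\sum_{i=1}^m\lambda_ix_i$ be a convex combination of points of $K$. Then there are $k\le m$ points $y_1,\dots,y_k\in K$ whose convex hull contains $z$ and for which*
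$$\max_iF(y_i)\le\sum_{i=1}^m\lambda_iF(x_i)+1 .$$

*Proof.* Consider all convex combinations $z=\sum_{i=1}^m\mu_iy_i$ with $y_i\in\operatorname{conv}\{x_1,\dots,x_m\}$ and $\sum\mu_iF(y_i)\le\sum\lambda_iF(x_i)$. They form a nonempty compact set. Choose one minimizing $\sum\mu_i\|y_i\|_2^2$.

Suppose that $\mu_i,\mu_j>0$ and $|F(y_i)-F(y_j)|>1$. Let $\theta=\min\{\mu_i/\alpha,\mu_j/\beta\}$. Decrease $\mu_i$ by $\alpha\theta$ and $\mu_j$ by $\beta\theta$, and add the point $\alpha y_i+\beta y_j$ with weight $\theta$. One old weight vanishes, so $m$ points still suffice. The new combination is admissible by (8). Its sum of squares is smaller by strict convexity, a contradiction.

Hence the values of $F$ at the points of positive weight differ by at most $1$, and these points have the required property. □

**Proof of Theorem 1.** Let $\alpha=0$, and consider first the convex case. Fix $x_1,\dots,x_m\in K$. For a probability vector $\mu$ put
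$$h(\mu)=F\Big(\sum\mu_ix_i\Big)-\sum\mu_iF(x_i).$$
Let $h$ attain its maximum $H$ at $\mu$, and put $z=\sum\mu_ix_i$. Suppose $H>1$. Then $F(z)-F(x_i)>1$ for some $i$ with $\mu_i>0$. For $0<\lambda<\mu_i$ let
$$\mu'=\frac{\mu-\lambda e_i}{1-\lambda},\qquad z'=\sum_j\mu'_jx_j,$$
where $e_i$ is the $i$th unit vector. Then $\mu'$ is a probability vector and $z=\lambda x_i+(1-\lambda)z'$.

Since $\alpha=0$ and $F$ is continuous, we can choose $\lambda\in A\cup(1-A)$ so small that $F(z')-F(x_i)>1$. Then $F(z)\le\lambda F(x_i)+(1-\lambda)F(z')$, whence
$$H\le(1-\lambda)h(\mu')\le(1-\lambda)H,$$
a contradiction. So $E(F)\le1$.

Applying this on $[0,1]$ and using Lemma 1 proves $d_{x,y}\le1$ in general. The function $1-|2t-1|$ on $[0,1]$ satisfies $S(A,1)$ vacuously and has defect $1$, so the bound is best possible.

For $\alpha>0$, restrict Example 1 to $[-1/2,1/2]$, translate this interval to $[0,1]$, and let $\rho\to0$. □

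**Proof of Theorem 2.** Take an interval $[u,v]$ from Lemma 2, and add a constant to $\varphi$ so that $\max\{\varphi(u),\varphi(v)\}=0$. Let $\varphi$ attain its maximum $P$ on $[u,v]$ at $z_0$. By Lemmas 1 and 2, it suffices to prove
$$P\le2+b\ln(1/\rho). \tag{12}$$
We may assume $P>2$.

For $0\le s<P$, let $(l(s),r(s))$ be the component of $\{t\in[u,v]:\varphi(t)>s\}$ containing $z_0$, and let $w(s)=r(s)-l(s)$. These intervals are nested, and $\varphi(l(s))=\varphi(r(s))=s$. The function $w$ is right-continuous, because the minimum of $\varphi$ on any compact subinterval of $(l(s),r(s))$ exceeds $s$.

Let $0\le s<P-1$ and $1<\theta<P-s$. By (8), the point $z=\alpha r(s)+\beta l(s+\theta)$ satisfies $\varphi(z)\le s+\beta\theta$. Since $z>l(s+\theta)\ge l(s+\beta\theta)$, it follows that
$$\alpha r(s)+\beta l(s+\theta)\ge r(s+\beta\theta).$$
Symmetrically,
$$\alpha l(s)+\beta r(s+\theta)\le l(s+\beta\theta).$$
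Subtracting and letting $\theta\downarrow1$, we obtain
$$\alpha w(s)\ge w(s+\beta)+\beta w(s+1)\qquad(0\le s<P-1). \tag{13}$$

Put $W(s)=q^{-s}w(s)$. By (13) and (2),
$$W(s)\ge\frac{q^\beta W(s+\beta)+\beta qW(s+1)}{\alpha}\ge\min\{W(s+\beta),W(s+1)\}.$$
Starting from $s=0$, we can therefore take steps of length $\beta$ or $1$ without increasing $W$, until we reach some $s\in[P-2,P-1)$. There $\varphi(z_0)-\varphi(r(s))>1$, so $w(s)>\rho$. Hence
$$1\ge W(0)\ge W(s)\ge\rho\,q^{-(P-2)},$$
which is (12). The Lipschitz estimate follows by taking $\rho=1/L$.

For the lower bound, let $L\ge2$ and take Example 1 on $[-1/2,1/2]$ with $\rho=1/L$. Since $b<1$, this function is $L$-Lipschitz, and its defect at the midpoint is $b\ln(L/2)\ge b\ln L-1$. For $1\le L<2$ the asserted bound is negative, so a constant function suffices. □

**Proof of Theorem 3.** Put $B=2/\alpha$ and $p=\alpha^4/25$. Let $\varphi$ be as in Lemma 1, take an interval $[u,v]$ from Lemma 2, and let $\gamma=\max\{\varphi(u),\varphi(v)\}$. We iterate Lemma 3, in the manner of John and Nirenberg [7].

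For $s\ge\gamma$, the set $U_s=\{z\in[u,v]:\varphi(z)>s\}$ is a union of disjoint open intervals at whose endpoints $\varphi=s$. Applying Lemma 3 to $\varphi-s$ on each of them, after rescaling, gives
$$\operatorname{mes}U_{s+B}\le(1-p)\operatorname{mes}U_s .$$
For $t\ge1$, Lemmas 1 and 2 give $\{d_{x,y}>t\}\cap[u,v]\subseteq U_{\gamma+t-1}$. Summing over the intervals $[u,v]$, we get
$$\operatorname{mes}\{d_{x,y}>t\}\le(1-p)^{\lfloor(t-1)/B\rfloor}\le(1-p)^{-2}e^{-pt/B}\le2e^{-\alpha^5t/50}.$$
For $0\le t<1$ the right side exceeds $1$. This proves (5), and integration in $t$ gives (6).

Finally, take Example 1 on $[-1/2,1/2]$ with $2\rho<q^t$. The defect with respect to the two endpoints exceeds $t$ exactly at the points of $(-q^t/2,q^t/2)$, a set of measure $q^t$. □

**Proof of Theorem 4.** Let $y_1,\dots,y_m\in K$ with $m\le n+1$, and let $Q$ be their convex hull. Add a constant to $F$ so that $\max_iF(y_i)=0$, and let $M=\max_QF$. By Lemma 4 and Carathéodory's theorem, it suffices to prove
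$$M\le E_2(F)+c\ln n+3. \tag{14}$$
Put $J=\lceil\ln n/\ln(1/\alpha)\rceil+1$, so that $\beta J\le c\ln n+2$. If $M\le\beta J+1$, then (14) holds. Assume from now on that
$$\beta J<M-1. \tag{15}$$

*Step 1: an inequality without the threshold.* Translate so that $0\in Q$ and $F(0)=M$. For a probability vector $w\in\mathbb R^m$, define
$$Z(w)=\Big\{\sum_it_iy_i:0\le t_i\le w_i\Big\},\qquad \psi(w)=\min_{Z(w)}F .$$
Each $Z(w)$ is a compact convex subset of $Q$ containing $0$, and $\alpha Z(v)+\beta Z(w)\subseteq Z(\alpha v+\beta w)$. The function $\psi$ is continuous, being the minimum of $F(\sum\tau_iw_iy_i)$ over $\tau\in[0,1]^m$. We claim that, for every $w$ and every $v$ with $\psi(v)<M-1$,
$$\psi(\alpha v+\beta w)\le\alpha\psi(v)+\beta\max\{\psi(w),\psi(v)+1\}. \tag{16}$$

Choose $x\in Z(v)$ with $F(x)=\psi(v)$. On the connected set $Z(w)$, the function $F$ takes every value in $[\psi(w),M]$. If $\psi(w)>\psi(v)+1$, apply (8) to $x$ and a minimizer $y\in Z(w)$. Otherwise, for small $\varepsilon>0$, apply (8) to $x$ and a point $y\in Z(w)$ with $F(y)=\psi(v)+1+\varepsilon$, and let $\varepsilon\to0$. This proves (16).

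*Step 2: induction on the support.* Induction on the size of the support is a standard device in approximate convexity (cf. [3]). Let $a_k$ be the maximum of $\psi$ over the probability vectors with at most $k$ nonzero coordinates. Then $a_1\le0$.

Let $w$ attain $a_k$, and put $k'=\lceil\alpha k\rceil$. The $k'$ largest coordinates of $w$ have sum at least $\alpha$. Let $v$ be the probability vector obtained by keeping these coordinates and normalizing. Then $w'=(w-\alpha v)/\beta$ is a probability vector with at most $k$ nonzero coordinates. If $a_{k'}<M-1$, then (16) applied to $v$ and $w'$ gives
$$a_k\le\alpha a_{k'}+\beta\max\{a_k,a_{k'}+1\}.$$
Whichever term attains the maximum, it follows that
$$a_k\le a_{k'}+\beta. \tag{17}$$

Let $k_0=m$ and $k_{j+1}=\lceil\alpha k_j\rceil$. Since $\alpha\le1/2$, we have $k_{j+1}-2\le\alpha(k_j-2)$. Thus $k_{J-1}-2\le\alpha^{J-1}(m-2)<1$, so $k_{J-1}\le2$ and $k_J=1$. By (15), (17) and downward induction on $j$, we get $a_{k_j}\le\beta(J-j)$. In particular, $\psi(w)\le\beta J$ for every $w$.

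*Step 3: return to a segment.* Choose a probability vector $\nu$ with $\sum\nu_iy_i=0$. The substitution $t_i\mapsto\nu_i-t_i$ shows that $Z(\nu)=-Z(\nu)$. By Step 2 there is $x\in Z(\nu)$ with $F(x)\le\beta J$. The point $y=-(\alpha/\beta)x$ also lies in $Z(\nu)$, and $\alpha x+\beta y=0$.

Since $F(x)<M$ and $F(y)\le M$, the conclusion of (8) fails for this pair. Hence $F(y)\le F(x)+1$, and
$$E_2(F)\ge M-\alpha F(x)-\beta F(y)\ge M-\beta J-\beta .$$
This proves (14), and with it (7).

*Sharpness.* Let $F$ be as in Example 2. In a convex combination $z$ of two points $y_1,y_2$, one weight is at least $1/2$. So by (3),
$$F(z)\le\max_iF(y_i)+c\ln2\le\max_iF(y_i)+\tfrac12 .$$
Lemma 4 with $m=2$ now gives $E_2(F)\le3/2$, while $E(F)\ge c\ln(n+1)$. □
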